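# Guided non-Hermitian eigenproblems from exact zero modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, He, and Yuan gave a quantum algorithm that finds the eigenvalue closest to a line, for a block-encoded diagonalizable matrix with eigenvector condition number at most $K$ and suitable guiding states. They also showed that the guided problem of telling real from complex spectra is BQP-complete. We give short proofs of both results. Coupling the matrix to a one-way chain turns every eigenvalue near a trial point into an exact zero mode, so eigenvalues can be sampled by testing a random point. With a single guiding state that overlaps the target eigenvector, the gate count improves by a factor $K^2$. If the state depends on the trial point, we gain a factor $K$ when it can be prepared coherently, and otherwise recover the original bound. Amplitude amplification is the only theorem we import.

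---

Relaxation rates of open systems and the breaking of $PT$ symmetry are both read off from the complex eigenvalues of a non-Hermitian matrix $A$. Zhang, Zhang, He, and Yuan [1] showed how a quantum computer can locate such eigenvalues, given guiding states. Their argument has four parts: a detector for small singular values of $A-\mu I$ built by quantum singular value transformation, a divide-and-conquer search that moves and resizes the detectors, a lemma converting eigenvector overlap into singular-vector overlap, and a reduction from the guided local Hamiltonian problem.

The closest later work, by Lin and Shang [2], states a bound quadratic in the condition number. It keeps the adaptive search and calls ground-energy estimation at each shift. Other approaches need a state that is sparse in the eigenbasis [3], eigenvalues on a known curve [4], or a contour separated from the spectrum [5].

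Much of the work in Ref. [1] arises because a trial point $\mu$ rarely equals an eigenvalue, so that $A-\mu I$ is only approximately singular. Here we replace $\mu$ by an operator whose eigenvalues fill a disk around $\mu$. It then suffices to test for an exact null vector, which a geometric series does. Testing a random $\mu$ gives one sampling circuit that solves both the search and the decision problem. Hardness follows directly from the definition of BQP.

***Eigenvalue problems.*** Let $A=P\Lambda P^{-1}$ act on $n$ qubits, where $\Lambda$ is diagonal with entries $\lambda_j$ and $\|P\|\|P^{-1}\|\le K$ for a known $K$. We are given a block encoding $\mathscr O_A$. This is a circuit of $C_{\rm be}$ one- and two-qubit gates whose block with all ancillas in $|0\rangle$ equals $A$. In particular, the spectrum lies in the closed unit disk.

For a reference line $\boldsymbol L$, let $\ell(z)$ be the distance from $z$ to $\boldsymbol L$. Let $\lambda_{\min}$ be an eigenvalue minimizing $\ell$, and put $g=\ell(\lambda_{\min})$.

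**Problem 1.** *Given $\varepsilon\in(0,1)$, output a point $\mu$ that is within $\varepsilon$ of an eigenvalue and has $\ell(\mu)\le g+\varepsilon$.*

We do not need the promise $g>\varepsilon$ made in Ref. [1].

Let $\Pi_{\mu,\eta}$ project onto the right singular vectors of $A-\mu I$ with singular value at most $\eta$, where $|\mu|\le1$ and $\eta>0$. Reference [1] assumes a state $\psi$, prepared with $C_{\rm sp}$ gates, and a known $\gamma$ such that

$$\|\Pi_{\mu,\eta}\psi\|\ge\gamma\quad\text{whenever }\Pi_{\mu,\eta}\neq0. \tag{1}$$

If one state serves for all $\mu$ and $\eta$, then taking $\mu=\lambda_{\min}$ and $\eta\to0$ gives the weaker condition

$$|\langle v|\psi\rangle|\ge\gamma\quad\text{for some unit }v\text{ with }Av=\lambda_{\min}v. \tag{2}$$

One can also let the state in Eq. (1) depend on $\mu$ and $\eta$. We cover both readings.

**Theorem 1.** *Let $C=K\varepsilon^{-1}(C_{\rm be}+n)+C_{\rm sp}$. For $A$ as above, Problem 1 can be solved with failure probability at most $\delta$ using*

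*(a) $\tilde O(\varepsilon^{-1}\gamma^{-1}C)$ gates, given one state satisfying Eq. (2);*

*(b) $\tilde O(K\varepsilon^{-1}\gamma^{-1}C)$ gates, given states $\psi_{\mu,\eta}$ satisfying Eq. (1), prepared by a circuit that reads $\mu$ from a quantum register;*

*(c) $\tilde O(K^2\varepsilon^{-1}\gamma^{-1}C)$ gates, given such states through a separate circuit for each $(\mu,\eta)$.*

Here $\tilde O$ hides factors polylogarithmic in $K$, $1/\varepsilon$, $1/\gamma$, and $1/\delta$. The bound in (c) is that of Ref. [1]. We prove (a) first, and give the short modifications for (b) and (c) in the End Matter.

***Exact zero modes.*** Take a chain with sites $k=0,1,2,\dots$ and the one-way hopping $S|k+1\rangle=|k\rangle$, $S|0\rangle=0$. Then $\|S\|=1$, and every $\rho$ with $|\rho|<1$ is an eigenvalue of $S$, with unit eigenvector

$$\phi_\rho=\sqrt{1-|\rho|^2}\,\sum_{k\ge0}\rho^k|k\rangle .$$

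These are the boundary modes familiar from Toeplitz operators and the skin effect [6,7]. Define

$$B_\mu=(A-\mu I)\otimes I-\tfrac{\varepsilon}{2}\,I\otimes S. \tag{3}$$

Call $\mu$ *spurious* if it is at distance at least $\varepsilon$ from every eigenvalue of $A$.

**Lemma 1.** *(i) If $Av=\lambda v$, $\|v\|=1$, and $|\lambda-\mu|\le\varepsilon/4$, then $B_\mu$ has a unit null vector $u$ with $|\langle u|\psi,0\rangle|^2\ge\frac34|\langle v|\psi\rangle|^2$.*

*(ii) If $\mu$ is spurious, then $\|B_\mu x\|\ge\frac{\varepsilon}{2K}\|x\|$ for all $x$.*

*Proof.* (i) Take $u=v\otimes\phi_\rho$ with $\rho=2(\lambda-\mu)/\varepsilon$, and note that $|\rho|\le1/2$.

(ii) We use the argument of Bauer and Fike [8]. Conjugation by $P\otimes I$ turns $B_\mu$ into $\bigoplus_j(\lambda_j-\mu-\frac\varepsilon2S)$. By the triangle inequality, each block is bounded below by $|\lambda_j-\mu|-\varepsilon/2\ge\varepsilon/2$. Undoing the conjugation loses at most a factor $K$. ∎

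The two cases are told apart by repeated phase estimation on a product of two reflections. This is a standard technique [9]; see also the kernel projection of Ref. [10]. The End Matter contains a full proof of the form we need.

**Lemma 2.** *Let $U$ be a block encoding of $B/\alpha$, let $0<s\le\alpha$, and let $r$ be a positive integer. There is a test, using $O(r\alpha/s)$ controlled calls to $U^{\pm1}$ and reflections on its ancillas, that accepts a unit vector $x$ with probability*

*(i) at least $|\langle u|x\rangle|^2$, for every unit null vector $u$ of $B$;*

*(ii) at most $16^{-r}$, if $B^\dagger B\ge s^2I$.*

***Sampling eigenvalues.*** Let $J$ be the least power of two with $J\ge4\pi/\varepsilon$, and put $\omega=e^{2\pi i/J}$. Our trial points are

$$\mu_{ab}=\tfrac12(\omega^a+\omega^b),\qquad 0\le a,b<J. \tag{4}$$

Every point of the unit disk is the midpoint of two points on the unit circle. Rounding both to powers of $\omega$ shows that it is within $\pi/J\le\varepsilon/4$ of some $\mu_{ab}$.

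The sampler prepares the uniform superposition over $(a,b)$ and applies the test of Lemma 2 to $|\psi,0\rangle$, with $B=B_{\mu_{ab}}$ and $s=\varepsilon/(2K)$. It outputs $\mu_{ab}$ if the test accepts. The two lemmas give:

- **(P1)** The probability of a spurious output is at most $16^{-r}$.
- **(P2)** For every eigenvalue $\lambda$ with unit eigenvector $v$, the probability of an output within $\varepsilon/4$ of $\lambda$ is at least $\frac34J^{-2}|\langle v|\psi\rangle|^2$.

To build the circuit, store $k$ as a signed integer. Then $S$ is the block $k\ge0$ of the decrement $k\mapsto k-1$, with the sign bit as ancilla. The phases $\omega^a$ and $\omega^b$ are products of one-qubit gates.

Put $\alpha=2+\varepsilon/2$ and form the usual linear combination [11]. That is, prepare two qubits with squared amplitudes $(1,\frac12,\frac12,\frac\varepsilon2)/\alpha$, let them select $\mathscr O_A$, $-\omega^a$, $-\omega^b$, or minus the decrement, and undo the preparation. This block-encodes $B_{\mu_{ab}}/\alpha$.

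The test starts at $k=0$, and each call changes $k$ by at most one. A counter of $O(\log(rK/\varepsilon))$ qubits therefore reproduces the infinite chain exactly. For logarithmic $r$, the sampler uses $\tilde O(C)$ gates and qubits.

***Finding the closest eigenvalue.*** It remains to take the minimum of $\ell$ over the outputs, just as one does with phase estimation in the Hermitian case [12,13].

We use amplitude amplification [14, Sec. 2 and Theorem 3] in the following form. Suppose a circuit gives a marked outcome with probability $\sin^2\theta$. A run of $q$ Grover iterations makes $2q+1$ calls to the circuit or its inverse. It multiplies the marked component by $\sin((2q+1)\theta)/\sin\theta$, which has modulus at most $2q+1$. Whenever $\sin^2\theta\ge p$, a sequence of runs with randomized $q$, stopped after $O(p^{-1/2}\log(1/\delta'))$ calls, finds a marked outcome with probability at least $1-\delta'$.

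*Proof of Theorem 1(a).* From $(a,b)$ compute, with polylogarithmically many gates, an integer $D$ such that $|D-4\ell(\mu_{ab})/\varepsilon|\le1$. A *search at level $h$* amplifies the outputs with $D\le h$, using $p=\frac34J^{-2}\gamma^2$.

Put $h_*=\lfloor4g/\varepsilon\rfloor+2$. Outputs within $\varepsilon/4$ of $\lambda_{\min}$ have $D\le h_*$. By (P2), a search at any level $h\ge h_*$ succeeds with probability at least $1-\delta'$.

Since $|\ell(z)-\ell(0)|\le1$ on the disk, $D$ and $h_*$ lie in a known range of $O(1/\varepsilon)$ integers. Bisection on this range ends with a failed level $h-1$ and a successful level $h$. Let $\delta'$ be $\delta/2$ divided by the number of searches. Then, except with probability $\delta/2$, the failure implies $h\le h_*$. The point found at level $h$ thus satisfies

$$\ell(\mu)\le\tfrac\varepsilon4(h_*+1)\le g+\tfrac34\varepsilon .$$

All searches together call the sampler at most $T=\tilde O(\varepsilon^{-1}\gamma^{-1})$ times. By (P1), a run of $q$ iterations finds a spurious point with probability at most $(2q+1)^216^{-r}$. The total over all runs is at most $T^216^{-r}$, which is below $\delta/2$ for some $r=O(\log(T/\delta))$. The gate count is $\tilde O(TC)$. ∎

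***Classical hardness and quantum advantage.*** Put $g_{\max}=\max_j|\mathrm{Im}\,\lambda_j|$. The decision problem of Ref. [1] is the following.

**Problem 2.** *We are given $\mathscr O_A$ and a circuit preparing $\psi$, with $C_{\rm be}$, $C_{\rm sp}$, $K$, $1/\varepsilon$, and $1/\gamma$ polynomial in $n$. Decide whether $g_{\max}\ge\varepsilon$ (complex case) or $g_{\max}\le\varepsilon/2$ (real case). In the complex case, it is promised that $|\langle v|\psi\rangle|\ge2\gamma$ for a unit eigenvector $v$ whose eigenvalue has $|\mathrm{Im}\,\lambda|\ge\varepsilon$.*

**Theorem 2.** *Problem 2 is BQP-complete as a promise problem.*

*Proof.* Run the sampler $O(\varepsilon^{-2}\gamma^{-2})$ times with $\varepsilon/4$ in place of $\varepsilon$. Answer "complex" if some output has $|\mathrm{Im}\,\mu|\ge7\varepsilon/8$. In the complex case, (P2) gives an output with $|\mathrm{Im}\,\mu|\ge15\varepsilon/16$ with probability at least $2/3$. In the real case, every point with $|\mathrm{Im}\,\mu|\ge3\varepsilon/4$ is spurious. By (P1) with logarithmic $r$, the probability of seeing one is at most $1/3$. So the problem is in BQP.

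For hardness, let $V$ be a polynomial-size circuit on $n$ qubits. Let $\Pi_0=|0^n\rangle\langle0^n|$, and let $\Pi_{\rm acc}$ project onto the accepting value of the output qubit. Suppose $V$ accepts $|0^n\rangle$ with probability $p$, where $p\ge2/3$ or $p\le1/3$. Multiply its acceptance operator (cf. Ref. [15]) by $i$:

$$A=i\,\Pi_0V^\dagger\Pi_{\rm acc}V\Pi_0=ip\,|0^n\rangle\langle0^n|. \tag{5}$$

Each projector is block-encoded by flipping a fresh ancilla on its orthogonal complement, so $A$ has an efficient block encoding. It is diagonal, has $g_{\max}=p$, and has the eigenvector $\psi=|0^n\rangle$. This is an instance of Problem 2 with $K=1$, $\gamma=1/2$, and $\varepsilon=2/3$, and it is complex exactly when $p\ge2/3$. ∎

Hence Problem 2 has no efficient classical algorithm unless every promise problem in BQP has one. As in Ref. [1], the hard matrices are specified by block encodings and need not be local.

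***Applications.*** Theorem 1(a) carries over to other spectral tasks of Ref. [1], provided $\psi$ has overlap $\gamma$ with an eigenvector of the eigenvalue sought.

First, the proof uses only that $\ell$ is 1-Lipschitz and easy to compute. Taking $\ell(z)=|z-z_0|$ solves the point gap problem at the same cost.

Second, a Liouvillian gap ignores the eigenvalues on $\boldsymbol L$. If all others are farther than $\varepsilon$ from $\boldsymbol L$, run the algorithm at accuracy $\varepsilon/4$ and leave outputs with $\ell(\mu)<\varepsilon/2$ unmarked.

Third, let $\Lambda$ have Jordan blocks $\lambda+N$ of size at most $m$. Only Lemma 1(ii) changes. For spurious $\mu$, the operator $X=\lambda-\mu-\frac\varepsilon2S$ commutes with $N$ and has $\|X^{-1}\|\le2/\varepsilon$. Therefore

$$\|(X+N)^{-1}\|=\Big\|\sum_{k=0}^{m-1}(-N)^kX^{-k-1}\Big\|\le2(2/\varepsilon)^m .$$

So Theorem 1(a) holds with the factor $K\varepsilon^{-1}$ in $C$ replaced by $K(2/\varepsilon)^m$.

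***Discussions.*** The proofs use no polynomial approximation of a step function, no conversion between overlaps, and no hardness theorem for local Hamiltonians. A search over several scales survives only in case (c), as a single halving rule.

Detecting eigenvalues through singular values of a shifted matrix is the idea of Ref. [1]. Superpositions of shifts appear in Refs. [4,5], and Low and Su [16] couple $A$ to a finite shift operator to prepare history states. What we have not found in earlier work is the use of Eq. (3) to capture eigenvalues exactly from a grid that depends on neither $K$ nor $\gamma$.

The supplement of Ref. [1] also obtains $1/\varepsilon$ scaling in special cases, such as real spectra. We do not reprove those bounds.

## End Matter

***Proof of Lemma 2.*** Let $Q$ project the ancillas of $U$ onto $|0\rangle$. Identify the system with the range of $Q$, so that $QUQ=B/\alpha$. Put

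$$R=2Q-I,\qquad R'=I-2U^\dagger QU,\qquad W=R'R,$$

and let $H=(I-W)^\dagger(I-W)=2I-R'R-RR'$. For $x$ in the range of $Q$ we have $(R'R+RR')x=(I+R)R'x=2QR'x$. Hence

$$Hx=4\alpha^{-2}B^\dagger Bx. \tag{6}$$

Let $d$ be the least power of two with $d\ge2\alpha/s$, and let $M=\frac1d\sum_{t=0}^{d-1}W^t$. To apply $M$, control $W^t$ on a register in uniform superposition and check that the register is still in that state. The test does this with $2r$ fresh registers and accepts if all checks pass. Its acceptance probability is $\|M^{2r}x\|^2$.

(i) If $Bu=0$, then Eq. (6) gives $Wu=u$, and so $M^\dagger u=u$. Thus $\|M^{2r}x\|\ge|\langle u|M^{2r}x\rangle|=|\langle u|x\rangle|$.

(ii) We have $M(I-W)=(I-W^d)/d$ and $H=-W^\dagger(I-W)^2$, so $\|M^{2r}H^r\|\le(2/d)^{2r}$. If $B^\dagger B\ge s^2I$, then Eq. (6) lets us write $x=H^ry$ with $\|y\|\le(\alpha/(2s))^{2r}$. Therefore $\|M^{2r}x\|\le(\alpha/(ds))^{2r}\le4^{-r}$. ∎

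***Proof of Theorem 1(b) and (c).*** Equation (1) already supplies overlap with singular vectors, so we omit the chain. Use the test with $B=A-\mu I$, $\alpha=2$, and $s=\varepsilon/K$. The proof of Lemma 1(ii), without $S$, shows that a spurious point is still accepted with probability at most $16^{-r}$, whatever the input state.

Put $\eta=1/(4rd)=\Theta(\varepsilon/(rK))$, which is at most $\varepsilon/4$. By Eq. (6), $\Pi_{\mu,\eta}\psi$ is the orthogonal projection of $\psi$ onto the eigenvectors of $W$ whose eigenvalues satisfy $|1-z|\le\eta$. The operator $M^{2r}$ is a convex combination of powers $W^t$ with $0\le t<2rd$, and $|1-z^t|\le t|1-z|$. On those eigenvectors, its eigenvalues are therefore within $1/2$ of $1$.

If $|\mu-\lambda_{\min}|\le\eta$, then $\|(A-\mu I)v\|\le\eta$ for a unit eigenvector $v$, so $\Pi_{\mu,\eta}\ne0$. By Eq. (1), the test accepts $\psi_{\mu,\eta}$ with probability at least $\gamma^2/4$.

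(b) In Eq. (4), take $J$ to be the least power of two with $J\ge\pi/\eta$. Repeat the proof of (a) with $p=\gamma^2/(4J^2)$. This uses $T=\tilde O(rK\varepsilon^{-1}\gamma^{-1})$ tests.

(c) Suppose we know $\hat g$ with $|\hat g-g|\le2\varepsilon$. The region $\{z:|z|\le1,\ |\ell(z)-\hat g|\le2\varepsilon\}$ contains $\lambda_{\min}$. It lies in two $2\times4\varepsilon$ rectangles, so it has an $\eta$-net of $O(\varepsilon/\eta^2)$ points. Amplify the test at each net point separately, with $p=\gamma^2/4$, and return the accepted point $\mu$ with least $\ell$.

Provided a point within $\eta$ of $\lambda_{\min}$ is accepted and no spurious point is, we get $g-\varepsilon\le\ell(\mu)\le g+\eta$. So $\mu$ solves Problem 1, and $\ell(\mu)$ is a valid $\hat g$ for accuracy $\varepsilon/2$. Start from $\hat g=\ell(0)$ at the accuracy $2^j\varepsilon\in[\frac12,1)$ and halve $j$ times, with $\delta'=\delta/(2j+2)$. This uses $T=\tilde O(r^2K^2\varepsilon^{-1}\gamma^{-1})$ tests.

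In both cases, a spurious point is found with probability at most $T^216^{-r}$, as in (a). Since $T$ is polynomial in $r$, a logarithmic $r$ makes this at most $\delta/2$. Each test costs $\tilde O(C)$ gates, which gives the stated bounds. ∎
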